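# Rademacher and Gaussian Complexities of Decoded Classes: Structural Results and Kakeya Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much Rademacher and gaussian complexities can grow when $m$ binary classifiers are combined by decoding a linear code, assuming that their outputs lie within a small decoding radius. For codes of constant relative distance, the structural results of Bartlett and Mendelson give a factor $O(\sqrt m)$. We exhibit binary codes of constant rate and relative distance for which the factor is $O(1)$ for each message bit, although no small constant fraction of the code bits reveals anything about the message. For the parity of the same message bits, the order $\sqrt m$ is necessary. More generally, for a linear function of exact codewords, the best factor is polynomially equivalent to the best constant in an entropy inequality of Kakeya type. We deduce risk bounds for decodable outputs that do not depend on the length of the code.

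**Keywords:** Rademacher Averages, Boolean Combinations, Output Codes, Kakeya Sets

## 1. Introduction

One way to bound the risk of a complicated classifier is to bound the complexity of its components, and then account for the rule that combines them. A *rule* is a function $g:\Omega\to\{\pm1\}$ on a set $\Omega\subseteq\{\pm1\}^m$. The restriction to $\Omega$ plays the role of a margin condition. For a class $F$ of $\Omega$-valued functions, let $F_j$ be the class of their $j$th coordinates, and write $\operatorname{avg}_j$ for the average over $j$. The empirical gaussian complexity of a real-valued class on a sample $X_1,\dots,X_n$ is

$$\hat G_n(F)=\mathbf E_\xi\sup_{f\in F}\Big|\frac2n\sum_{i=1}^n\xi_if(X_i)\Big|,$$

where the $\xi_i$ are independent standard gaussians. Random signs in place of the $\xi_i$ give $\hat R_n(F)$, whose expectation over the sample is $R_n(F)$. The letters $c,C$ denote positive absolute constants.

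The following bound comes from the gaussian comparison argument of Bartlett and Mendelson (2002, Theorem 14), since its hypothesis makes $g$ Lipschitz with constant $(\Delta m)^{-1/2}$. The Rademacher version follows from Maurer (2016).

**Theorem 1** *Suppose that any two words on which $g$ differs disagree in at least $\Delta m$ coordinates. Then every class $F$ of $\Omega$-valued functions satisfies*

$$\hat G_n(g\circ F)\le C\sqrt{m/\Delta}\;\operatorname{avg}_j\hat G_n(F_j).$$

With $\Delta=1/m$, this is their bound for boolean combinations (their Theorem 16), up to the constant. Even for constant $\Delta$, the factor is of order $\sqrt m$.

Other general bounds also grow polynomially in $m$. Foster and Rakhlin (2019) obtain $\sqrt m$, up to logarithms, using worst-case complexities, and show that a factor of order $m$ can be needed on a given sample. For components of VC-dimension $d$, the classical bound on the dimension of the combination is $O(dm\ln m)$ (Blumer et al., 1989). Daniely et al. (2012) prove that unrestricted nearest-codeword decoding of halfspaces has Natarajan dimension at least proportional to the distance of the code.

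The familiar way to avoid this growth is sampling. A majority vote with a margin can be estimated from a few voters (Schapire et al., 1998), and a bit of a locally decodable code can be estimated from a few positions. However, no code of constant rate allows every message bit to be decoded from a bounded number of possibly corrupted positions (Katz and Trevisan, 2000). It is natural to guess that a rule which must read many of its inputs must also increase complexity. Our main example shows that this is false.

We identify $\mathbb F_2$ with $\{\pm1\}$ through $b\mapsto(-1)^b$. A *linear rule* is a linear functional on a linear code $\mathcal C\subseteq\mathbb F_2^m$. Let $\mathcal C_\delta$ be the set of words within Hamming distance $\delta m$ of $\mathcal C$. If $2\delta m$ is less than the minimum distance, we extend linear rules to $\mathcal C_\delta$ by passing to the nearest codeword.

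**Theorem 2** *There is an absolute constant $\delta\in(0,1/120)$ such that, for infinitely many $k$, there are a binary linear code $\mathcal C$ of length $m=1344k$ and minimum distance at least $m/15$, and linear rules $g_1,\dots,g_k$, with the following properties.*

*(a) For a uniformly random codeword, the message $(g_1,\dots,g_k)$ is uniform and is independent of any set of $k$ coordinates.*

*(b) For every $l$, every class $F$ of $\mathcal C_\delta$-valued functions and every sample,*

$$\hat G_n(g_l\circ F)\le C\operatorname{avg}_j\hat G_n(F_j).$$

*(c) Let $g_*$ be the parity of $g_1,\dots,g_k$. For every integer $d\ge1$ there is a class $F$ of $\mathcal C$-valued functions, with $|F_j|\le2^{14d}$ for all $j$, such that $g_*\circ F$ shatters $n=dk$ points. On these points,*

$$\hat G_n(g_*\circ F)\ge c\sqrt m\,\max_j\hat G_n(F_j).$$

*Parts (b) and (c) also hold for $\hat R_n$.*

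The rules $g_1$ and $g_*$ have the same domain, both have constant $\Delta$, and neither can be guessed from $k$ coordinates. Yet Theorem 1 is sharp for one and loses its entire factor $\sqrt m$ for the other. The following quantity explains the difference.

**Definition 3** *For a rule $g$, let $\rho(g)$ be the least constant such that $\hat G_n(g\circ F)\le\rho(g)\operatorname{avg}_j\hat G_n(F_j)$ for all samples and all classes with values in the domain of $g$.*

*For a linear rule $g$ on $\mathcal C$, the* entropy constant *$\kappa(g)$ is the least constant such that, for every $n$ and every random array $W\in\mathcal C^n$,*

$$H(gW)\le\kappa(g)\operatorname{avg}_jH(W_j).$$

*Here $H$ is Shannon entropy, $W_j\in\mathbb F_2^n$ is the $j$th column of $W$, and $gW\in\mathbb F_2^n$ is obtained by applying $g$ to each row.*

When the codewords are evaluations of polynomials, $W$ is a random curve, and the inequality compares its entropy at one time with its entropy at other times. Such comparisons are the subject of the arithmetic Kakeya problem (Green and Ruzsa, 2019) and of the theory of mergers (Dvir and Wigderson, 2011; Dvir et al., 2013).

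**Theorem 4** *Let $g$ be a nonzero linear rule on a binary linear code $\mathcal C$.*

*(a) On the domain $\mathcal C$,*

$$c\sqrt{\kappa(g)}\le\rho(g)\le C\kappa(g)\ln(2\kappa(g)).$$

*(b) Suppose that $g$ and all $m$ coordinate functionals have entropy constant at most $\kappa$. Then, for $\delta\le c/(\kappa\ln(2\kappa))$, the extension of $g$ to $\mathcal C_\delta$ is well defined and satisfies $\rho(g)\le C_\kappa$, where $C_\kappa$ depends only on $\kappa$.*

*Both upper bounds also hold for Rademacher complexity.*

Section 2 gives consequences for learning. Section 3 proves Theorem 4. Section 4 proves Theorem 2, shows that both powers of $\kappa$ in Theorem 4(a) are best possible, and examines the restriction to decodable words.

The code is the secret sharing scheme of Chen and Cramer (2006), with several secrets packed as in Franklin and Yung (1992). The estimate of its entropy constant adapts the merger analysis of Dvir et al. (2013). To our knowledge, the connection between these inequalities and Rademacher or gaussian complexity is new.

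## 2. Risk Bounds

In this section, $\mathcal C$, $\delta$ and the rules are those of Theorem 2, and we make the usual measurability assumptions. The first application concerns the prediction of $k$ labels through an output code.

**Corollary 5** *For $y\in\{\pm1\}^k$ and $a\in\mathcal C_\delta$, let $\mathcal L(y,a)$ be the fraction of indices $l$ with $g_l(a)\ne y_l$. Let $F$ be a class of $\mathcal C_\delta$-valued functions. With probability at least $1-\eta$ over an i.i.d. sample, every $f\in F$ satisfies*

$$\mathbf E\mathcal L(Y,f(X))\le\frac1n\sum_{i=1}^n\mathcal L(Y_i,f(X_i))+C\operatorname{avg}_jR_n(F_j)+\sqrt{\frac{\ln(1/\eta)}{2n}}.$$

**Proof** Symmetrizing each label separately bounds the expected supremum of the true loss minus the empirical loss by $(2k)^{-1}\sum_lR_n(g_l\circ F)$. Changing one example changes this supremum by at most $1/n$. Apply McDiarmid's inequality and Theorem 2(b). ■

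In the second application, only the target has to be decodable. Given binary classes $\mathcal H_1,\dots,\mathcal H_m$, call a distribution *realizable for $g$* if some $f\in\mathcal H_1\times\dots\times\mathcal H_m$ satisfies $f(X)\in\mathcal C_\delta$ and $Y=g(f(X))$ almost surely.

**Corollary 6** *If every $\mathcal H_j$ has VC-dimension at most $d$, where $d\ge1$, then for each $l$ there is a learner whose expected error after $n$ examples is at most $Cd/n$ on every distribution realizable for $g_l$.*

*For $d\ge14$ there are classes of VC-dimension at most $d$ for which every learner has expected error at least $c\min\{1,dm/n\}$ on some distribution realizable for $g_*$.*

**Proof** Fix $n+1$ points, and let $F$ consist of the members of the product class that are decodable at all of them. Suppose that $g_l\circ F$ shatters $D$ of these points. Theorem 2(b) and the standard estimate $\hat R_D(F_j)\le C\sqrt{d/D}$ give $2\le C\sqrt{d/D}$, so $D\le Cd$.

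The one-inclusion predictor of Haussler et al. (1994) therefore makes at most $Cd$ mistakes among the $n+1$ leave-one-out problems. Exchangeability gives the upper bound. This use of the predictor for partially defined classifiers follows Alon et al. (2021).

For the lower bound, Theorem 2(c) supplies a shattered set of size $D=\lfloor d/14\rfloor k$. Such a set forces expected error at least $c\min\{1,D/n\}$ (Devroye et al., 1996, Chapter 14). ■

## 3. Structural Results for Linear Rules

The restriction of a class to a sample is a set $T\subseteq\Omega^n$ of $n\times m$ arrays. We write $a(i)$ for the $i$th row of an array, $a_j$ for its $j$th column, $T_j=\{a_j:a\in T\}$ and $gT=\{ga:a\in T\}$. The fraction of nonzero entries in a row $x$ is $\operatorname{wt}(x)$. Entropies use natural logarithms, and $h$ is the binary entropy function.

We twice use the method of types. Suppose that $W$ takes finitely many values with rational probabilities. For suitable $M$, let $Y_M$ be the set of sequences of length $M$ whose empirical distribution is the law of $W$. For any map $\pi$, applied term by term,

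$$\ln|\pi Y_M|=MH(\pi W)+o(M).\tag{1}$$

By continuity, it suffices to prove entropy inequalities for such $W$.

### 3.1 Reduction to Covering Numbers

For $S\subseteq\mathbb F_2^n$, let $N(S,D)$ be the least number of Hamming balls of radius $D$ that cover $S$. For $\ell\in\mathbb Z$, define

$$K_\ell(S)=\min_{D\ge0}\big(\ln N(S,D)+4^\ell D\big),$$

and set

$$\Gamma_G(S)=\sum_{\ell\in\mathbb Z}2^{-\ell}K_\ell(S),\qquad\Gamma_R(S)=\sum_{\ell\le0}2^{-\ell}K_\ell(S).$$

We call the centers of a cover attaining $K_\ell(S)$ an *optimal net at level $\ell$*. The sums are finite because $K_\ell(S)\le\min\{n\ln2,4^\ell n\}$. Also, $K_\ell(S)$ is nondecreasing in $\ell$ and in $S$, and

$$K_\ell(S+S')\le K_\ell(S)+K_\ell(S').\tag{2}$$

For a set of arrays, write $\bar K_\ell(T)=\operatorname{avg}_jK_\ell(T_j)$, and define $\bar\Gamma(T)$ similarly. The next lemma is proved in Appendix A, using the lifting method of Liu (2025).

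**Lemma 7** *Let $g$ be a rule on $\Omega$ and let $L\ge1$. If $\Gamma_G(gT)\le L\bar\Gamma_G(T)$ for all $n$ and all $T\subseteq\Omega^n$, then $\rho(g)\le CL$. The same hypothesis for $\Gamma_R$ gives the corresponding inequality for Rademacher complexity.*

### 3.2 Classes of Codewords

Taking $W$ uniform on $\{0,z\}$ in Definition 3 shows that

$$\operatorname{wt}(z)\ge1/\kappa(g)\quad\text{whenever }z\in\mathcal C\text{ and }g(z)\ne g(0).\tag{3}$$

In particular, a nonzero rule has $\kappa(g)\ge1$. Given $\kappa\ge1$, define $\delta_0\in(0,1/2)$ by $h(\delta_0)=(\ln2)/(2\kappa)$. Then

$$\frac{c}{\kappa\ln(2\kappa)}\le\delta_0\le\frac1{4\kappa}.$$

The following lemma turns the entropy inequality into a packing bound at every scale. It combines the random extraction argument of Dudley (1978) with the sparse parities of Kushilevitz et al. (2000). A sum of rows is still a codeword, and summing rows magnifies small distances.

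**Lemma 8** *There is an absolute constant $C_1$ with the following property. Let $\kappa(g)\le\kappa$ and $A\ge2$. For each $f$ in a finite set $I$, let $z^f\in\mathcal C^n$, and let $\tilde z^f$ be an arbitrary binary array of the same size. Assume that:*

1. *As $f$ varies, the column $\tilde z^f_j$ takes at most $B_j$ values.*
2. *For each $f$, the numbers $\alpha_i=\operatorname{wt}(z^f(i)-\tilde z^f(i))$ have sum at most $D$, and at most $D'$ of them exceed $\delta_0/2$.*
3. *The words $gz^f$ are at pairwise Hamming distance greater than $D/(A\delta_0)+C_1D'\ln A$.*

*Then $\ln|I|\le C\kappa(\ln A)\operatorname{avg}_j\ln B_j$.*

**Proof** Assume that $|I|\ge2$, and let $R$ be the least pairwise distance. Put

$$\Lambda=\operatorname{avg}_j\ln B_j,\qquad\epsilon=\frac1{C_1A^3},\qquad\beta=\frac{3\epsilon}{C_1\ln A}.$$

Since $h(x)\le x\ln(e/x)$, a sufficiently large $C_1$ ensures that $2\beta\le1/2$ and $h(2\beta)\le\epsilon/44$ for all $A\ge2$.

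Let $u\in\mathbb F_2^n$ have independent entries, each equal to $1$ with probability $(1-e^{-2\epsilon/R})/2\le\epsilon/R$. For $f\ne f'$,

$$\Pr\big(g(u^\top z^f)\ne g(u^\top z^{f'})\big)\ge\frac{1-e^{-2\epsilon}}2\ge\frac\epsilon3.$$

Call $u$ *bad for $f$* if the real sum $\sum_iu_i\alpha_i$ exceeds $\delta_0$. If $u$ is not bad, then $u^\top z^f$ and $u^\top\tilde z^f$ differ in at most $\delta_0m$ coordinates.

A bad $u$ either selects a row with $\alpha_i>\delta_0/2$, or satisfies

$$\sum_{i\ne i'}u_iu_{i'}\alpha_i\alpha_{i'}\ge\Big(\sum_iu_i\alpha_i\Big)\Big(\sum_iu_i\alpha_i-\frac{\delta_0}2\Big)>\frac{\delta_0^2}2.$$

By Markov's inequality, the probability of being bad is at most

$$\frac{\epsilon D'}R+2\Big(\frac{\epsilon D}{R\delta_0}\Big)^2\le\frac{\epsilon}{C_1\ln A}+2\epsilon^2A^2\le\beta.$$

Let $U$ have $v=\lceil(9/\epsilon)\ln|I|\rceil\le(11/\epsilon)\ln|I|$ independent rows distributed as $u$. With probability at least $3/4$, the words $y^f=g(Uz^f)$ are distinct. With probability at least $1/2$, the number of bad rows, averaged over $f$, is at most $2\beta v$. Fix $U$ with both properties, and let $S(f)$ be the set of rows that are bad for $f$.

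Fix a set $S$, and suppose that $\{y^f:S(f)=S\}$ shatters $d$ positions outside $S$. Choose $f$ at random, with $S(f)=S$, so that $y^f$ is uniform on these positions. Let $W$ consist of the corresponding rows of $Uz^f$. Let $p_{ij}$ be the probability that its $(i,j)$ entry differs from that of $U\tilde z^f$. Then

$$H(W_j)\le\ln B_j+\sum_ih(p_{ij}),\qquad\operatorname{avg}_jp_{ij}\le\delta_0.$$

The entropy inequality and concavity of $h$ give

$$d\ln2\le\kappa\big(\Lambda+dh(\delta_0)\big)=\kappa\Lambda+\tfrac12d\ln2.$$

Thus $d\le d_0:=2\kappa\Lambda/\ln2$. By Sauer's lemma, the number of patterns outside $S$ is at most $\sum_{i\le d_0}\binom vi\le x^{-d_0}e^{xv}$, for any $x\in(0,1]$.

Now let $f$ be uniform on $I$. The set $S(f)$, and its subset on which $y^f$ is nonzero, each have entropy at most $vh(2\beta)$. Taking $x=\epsilon/44$, we obtain

$$\ln|I|=H(y^f)\le2vh(2\beta)+xv+d_0\ln\frac1x\le\frac34\ln|I|+d_0\ln\frac{44}\epsilon.$$

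Rearranging proves the lemma. ■

**Proof** *(of Theorem 4(a))* Let $\kappa=\kappa(g)$ and $T\subseteq\mathcal C^n$. For each $T_j$ choose an optimal net at level $\ell$, of size $B_j$ and radius $D_j$. Approximate each array by replacing its columns with nearest net points. The first two hypotheses of Lemma 8 hold with $D=\operatorname{avg}_jD_j$ and $D'=2D/\delta_0$.

Apply the lemma with $A=2$. A maximal separated set is a cover, so

$$\ln N(gT,CD/\delta_0)\le C\kappa\operatorname{avg}_j\ln B_j.$$

Hence $K_\ell(gT)\le C\kappa\ln(2\kappa)\bar K_\ell(T)$. Summing over $\ell$ and applying Lemma 7 gives the upper bound for both complexities.

For the lower bound, take a random $W\in\mathcal C^n$ with rational probabilities, and view $Y_M$ as a subset of $\mathcal C^{nM}$. Use all $n'=2^{nM}$ vectors $u\in\mathbb F_2^{nM}$ as the sample, and let

$$F=\{u\mapsto u^\top z:z\in Y_M\}.$$

Then $g\circ F$ consists of $|gY_M|$ distinct characters, and $F_j$ consists of $|(Y_M)_j|$ distinct characters. By orthogonality, a set of $B$ characters has gaussian complexity of order $\sqrt{\ln(2B)/n'}$. Letting $M\to\infty$ in (1) gives

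$$\sqrt{H(gW)}\le C\rho(g)\operatorname{avg}_j\sqrt{H(W_j)}\le C\rho(g)\sqrt{\operatorname{avg}_jH(W_j)}.$$

Therefore $\kappa(g)\le C\rho(g)^2$. ■

### 3.3 Classes of Words with Errors

If every row contains errors, a sum of many rows need not be decodable. We first subtract an approximation to the errors, except on rows where that approximation is implausibly heavy. We detect those rows by multilevel sampling, as in Giles (2008). The resulting bound involves the complexity of the errors, but with a coefficient small enough to be absorbed.

**Proof** *(of Theorem 4(b))* It suffices to take $\delta=\delta_0/12$. Applying (3) to the coordinates shows that the minimum distance is at least $m/\kappa$, so decoding is unique.

Let $T\subseteq\mathcal C_\delta^n$. Write each $a\in T$ as $z+e$, where $z\in\mathcal C^n$ and $\operatorname{wt}(e(i))\le\delta$ for every $i$. Let $Z$ and $E$ be the sets of these arrays $z$ and $e$. Let $\lambda$ be $g$ or a coordinate functional.

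Fix integers $\ell$ and $p\ge1$, and put

$$A=4^p,\qquad\Theta_\ell=A^{1/3}\sum_{t\ge0}2^{3t/4}\bar K_{\ell-t}(E).$$

We claim that

$$K_{\ell+p}(\lambda Z)\le C_\kappa(\ln A)\big(\bar K_{\ell+p}(T)+\Theta_\ell\big).\tag{4}$$

*Approximations.* Round the columns of $a$ to optimal nets for the $T_j$ at level $\ell+p$, obtaining $\hat a$. Let $D_*$ be the average radius of these nets. Round the columns of $e$ to optimal nets for the $E_j$ at level $\ell-t$, obtaining $e^t$, and let $D_t$ be the average radius. Then

$$4^\ell AD_*\le\bar K_{\ell+p}(T),\qquad4^{\ell-t}D_t\le\bar K_{\ell-t}(E).$$

For a sufficiently large $t_0$, the nets at level $\ell-t_0$ are singletons, so $e^{t_0}$ does not depend on $a$.

*Estimating row weights.* Put $\theta_i=\operatorname{wt}(e^0(i))$ and $s_t=\lceil A^{1/3}2^{3t/4}\rceil$. Draw independent uniform column indices $j(t,v)$, for $t<t_0$ and $v\le s_t$. Treating bits as the integers $0$ and $1$, define

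$$\hat\theta_i=\operatorname{wt}(e^{t_0}(i))+\sum_{t<t_0}\frac1{s_t}\sum_{v\le s_t}\big(e^t_{j(t,v)}(i)-e^{t+1}_{j(t,v)}(i)\big).$$

This has mean $\theta_i$. Let $\pi_{it}$ be the fraction of coordinates on which $e^t(i)$ and $e^{t+1}(i)$ differ. The $t$th empirical mean has centered fourth moment at most $7\pi_{it}/s_t^2$. Also,

$$\sum_i\pi_{it}\le D_t+D_{t+1}\le5\cdot4^{t-\ell}\bar K_{\ell-t}(E).$$

Let $V(a)=\{i:|\hat\theta_i-\theta_i|>\delta\}$. If $i\in V(a)$, then for some $t$ the $t$th empirical mean deviates by more than $\delta/(2(t+1)^2)$. Markov's inequality gives, for every $a$,

$$\mathbf E|V(a)|\le C\delta^{-4}\sum_t\frac{(t+1)^84^{t-\ell}}{s_t^2}\bar K_{\ell-t}(E)\le\frac{C_\kappa\Theta_\ell}{4^\ell A}=:\nu.$$

For fixed indices, $\hat\theta$ is determined by the sampled net points. As $a$ varies, it therefore takes at most $\exp(J)$ values, where $J$ is the sum of the logarithms of the sizes of the sampled nets. Moreover,

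$$\mathbf EJ\le2\sum_ts_t\bar K_{\ell-t}(E)\le4\Theta_\ell.$$

Let $I\subseteq T$ have at least two elements. By Markov's inequality, we can fix the indices so that $J\le12\Theta_\ell$ and the average of $|V(a)|$ over $I$ is at most $3\nu$. The set $I'=\{a\in I:|V(a)|\le9\nu\}$ then satisfies $|I'|\ge\lceil2|I|/3\rceil\ge\sqrt{|I|}$.

*Correcting the arrays.* For $a\in I'$, define

$$\tilde z(i)=\begin{cases}\hat a(i)&\text{if }\hat\theta_i>3\delta,\\ \hat a(i)-e^0(i)&\text{otherwise.}\end{cases}$$

Column $j$ of $\tilde z$ is determined by $\hat a_j$, $e^0_j$ and $\hat\theta$. Its number of values $B_j$ thus satisfies

$$\operatorname{avg}_j\ln B_j\le\bar K_{\ell+p}(T)+13\Theta_\ell.$$

Put $b_i=\operatorname{wt}(\hat a(i)-a(i))$ and $d_i=\operatorname{wt}(e^0(i)-e(i))$, and consider $i\notin V(a)$. In the first case of the definition, $\theta_i>2\delta$, so $d_i>\delta$, while the error of $\tilde z(i)$ is at most $b_i+\delta$. In the second case, $\theta_i\le4\delta$, so $d_i\le5\delta$, while the error is at most $b_i+d_i$. In both cases,

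$$\operatorname{wt}(\tilde z(i)-z(i))\le b_i+\min\{d_i,5\delta\}.$$

Since $\delta_0/2=6\delta$, the second hypothesis of Lemma 8 holds on $I'$ with

$$D=D_*+D_0+9\nu,\qquad D'=D_*/\delta+9\nu.$$

These numbers do not depend on $I$. The radius $R=D/(A\delta_0)+C_1D'\ln A$ satisfies

$$4^{\ell+p}R\le C_\kappa(\ln A)\big(\bar K_{\ell+p}(T)+\Theta_\ell\big).$$

Choose $I$ to represent a maximal subset of $\lambda Z$ with pairwise distances greater than $R$. Either $|I|=1$, or Lemma 8 applies to $I'$ and gives the same upper bound for $\ln|I|\le2\ln|I'|$. This proves (4).

*Summing over scales.* Let $\Gamma$ be $\Gamma_G$ or $\Gamma_R$. Multiply (4) by $2^{-\ell-p}$ and sum over all $\ell$, or over $\ell\le-p$, respectively. Since $\sum_t2^{-t/4}$ converges,

$$\Gamma(\lambda Z)\le C_\kappa(\ln A)\big(\bar\Gamma(T)+A^{-1/6}\bar\Gamma(E)\big).$$

By (2), $\bar\Gamma(E)\le\bar\Gamma(T)+\bar\Gamma(Z)$. A sufficiently large $A$, depending only on $\kappa$, therefore gives

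$$\Gamma(\lambda Z)\le C_\kappa\bar\Gamma(T)+\tfrac12\bar\Gamma(Z).$$

Averaging over the coordinate functionals shows that $\bar\Gamma(Z)\le2C_\kappa\bar\Gamma(T)$. Now take $\lambda=g$ and apply Lemma 7. ■

## 4. Examples

We use the following facts about a function field over $\mathbb F_q$ of genus $\gamma$ (Stichtenoth, 2009). Fix a rational place $P_\infty$. Let $L_r$ be the space of functions with a pole of order at most $r$ at $P_\infty$ and no other poles.

A nonzero function has as many zeros as poles, counted with multiplicity and degree. By the Riemann–Roch theorem, the space associated with a divisor of degree $r\ge2\gamma-1$ has dimension $r+1-\gamma$. Consequently, evaluation at $v$ distinct rational places other than $P_\infty$ maps $L_r$ onto $\mathbb F_q^v$ whenever $r-v\ge2\gamma-1$.

### 4.1 A Kakeya Inequality on Curves

The proof of the next lemma is the method of multiplicities of Dvir et al. (2013), with interpolation over a function field as in Guruswami and Sudan (1999).

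We need their multiplicity form of the Schwartz–Zippel lemma: for a nonzero polynomial of degree at most $D$ in $v$ variables over $\mathbb F_q$, the multiplicities of its zeros in $\mathbb F_q^v$ sum to at most $Dq^{v-1}$. The Hasse derivatives are defined by $\Phi(y+x)=\sum_\beta\Phi^{(\beta)}(y)x^\beta$. A zero has multiplicity at least $s$ if all derivatives with $|\beta|<s$ vanish there.

**Lemma 9** *Let $q=2^b\ge16$ and $r\ge1$. Let $P_1,\dots,P_{16r}$ be distinct rational places other than $P_\infty$. For every rational place $Q\ne P_\infty$ and every random $p\in L_r^n$,*

$$H(p(Q))\le2b\operatorname{avg}_tH(p(P_t)).$$

**Proof** By (1), it suffices to prove that every nonempty $Y\subseteq L_r^n$ satisfies

$$\ln|Y(Q)|\le b\ln B+3\ln q,\qquad\text{where }\ln B=2\operatorname{avg}_t\ln|Y(P_t)|.$$

Put $v=\lfloor\log_q|Y(Q)|\rfloor$. The inequality follows if $2^v\le4B$, so suppose that $2^v>4B$.

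Under a random linear map $\mathbb F_q^n\to\mathbb F_q^v$, two independent uniform elements of $Y(Q)$ collide with probability at most $2q^{-v}$. By Cauchy–Schwarz, some such map sends $Y(Q)$ onto at least $q^v/2$ points. Linear maps commute with evaluation, so we may assume that $Y\subseteq L_r^v$ and $|Y(Q)|\ge q^v/2$. By Markov's inequality and renumbering, we may also assume that $|Y(P_t)|\le B$ for $t\le8r$.

Let $s$ be a large even integer. We seek a nonzero polynomial $\Phi$ in $v$ variables, of degree at most $2s$, with coefficients in $L_{2rs}$. We require that the function $\Phi^{(\beta)}(y)$ vanish to order at least $s$ at $P_t$ whenever $t\le8r$, $y\in Y(P_t)$ and $|\beta|<s$. The ratio of unknowns to linear conditions over $\mathbb F_q$ is at least

$$\frac{(2rs+1-\gamma)\binom{2s+v}v}{8rBs\binom{s-1+v}v},$$

which tends to $2^v/(4B)>1$. So $\Phi$ exists for large $s$.

Fix $p\in Y$ and $|\beta|<s/2$. For $t\le8r$, Taylor expansion gives

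$$\Phi^{(\beta)}(p)=\sum_\alpha\binom{\alpha+\beta}\beta\Phi^{(\alpha+\beta)}(p(P_t))\,(p-p(P_t))^\alpha.$$

Terms with $|\alpha+\beta|<s$ vanish to order at least $s$ at $P_t$. The others vanish to order at least $|\alpha|>s/2$. Thus $\Phi^{(\beta)}(p)$ has more than $4rs$ zeros. It belongs to $L_{4rs}$, so it is identically zero.

Divide $\Phi$ by a nonzero coefficient of least order at $Q$, and evaluate all coefficients at $Q$. The result is a nonzero polynomial over $\mathbb F_q$, of degree at most $2s$, with multiplicity at least $s/2$ at every point of $Y(Q)$. Hence $(s/2)(q^v/2)\le2sq^{v-1}$, which contradicts $q\ge16$. ■

### 4.2 Message Bits and Their Parity

**Proof** *(of Theorem 2)* Take $q=2^{14}$. There are function fields over $\mathbb F_q$ whose genus $k$ tends to infinity and whose number of rational places is $(\sqrt q-1+o(1))k=(127+o(1))k$ (Garcia and Stichtenoth, 1995). For large $k$, choose distinct rational places

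$$P_\infty,\qquad P_1,\dots,P_{96k},\qquad Q_1,\dots,Q_k.$$

Let $\operatorname{ev}(p)$ be the vector $(p(P_t))_t$, with each symbol written as 14 bits in a fixed basis over $\mathbb F_2$. Put $\mathcal C=\operatorname{ev}(L_{6k})$. Its length is $m=1344k$. Evaluation is injective, and the minimum distance is at least $90k\ge m/15$.

Fix a nonzero $\mathbb F_2$-linear map $\tau:\mathbb F_q\to\mathbb F_2$, and define

$$g_l(\operatorname{ev}(p))=\tau(p(Q_l)).$$

Evaluation of $L_{6k}$ at all the $Q_l$ and any $k$ of the $P_t$ is surjective. This proves (a).

Let $\lambda$ be one of the $g_l$ or a coordinate functional. It is a function of the value at a single rational place. The entropy of a column of symbols is at most the sum of the entropies of its 14 columns of bits. Lemma 9 with $r=6k$ therefore gives

$$\kappa(\lambda)\le2\cdot14^2=392.$$

Part (b) follows from Theorem 4(b).

For (c), evaluation of $L_{3k}$ at $Q_1,\dots,Q_k$ is surjective. Choose $v_l\in L_{3k}$ equal to $1$ at $Q_l$ and to $0$ at the other $Q_{l'}$. On the points $(i,l)$, with $i\le d$ and $l\le k$, let $F$ consist of the functions

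$$f(i,l)=\operatorname{ev}(s_iv_l),\qquad s_1,\dots,s_d\in L_{3k}.$$

These take values in $\mathcal C$, and $g_*(f(i,l))=\tau(s_i(Q_l))$. The bits $\tau(s_i(Q_l))$ can be prescribed arbitrarily, so all $dk$ points are shattered.

A coordinate of $f$ belonging to the place $P_t$ is determined by $s_1(P_t),\dots,s_d(P_t)$. Hence $|F_j|\le q^d$. The maximal inequality for finite classes bounds both complexities of $F_j$ by $C\sqrt{d/n}=C/\sqrt k$, while both complexities of $g_*\circ F$ are at least $c$. ■

This example shows that the lower bound in Theorem 4(a) is attained. Choosing $f$ so that its $dk$ parity bits are uniform gives $\kappa(g_*)\ge k/14$, while Theorem 1 gives $\rho(g_*)\le C\sqrt k$.

The upper bound is attained, apart from its logarithm, by parity on all of $\mathbb F_2^m$. Here $\kappa=m$, by (3) and subadditivity of entropy. Divide a large sample into $m$ equal blocks, and let coordinate $j$ be arbitrary on block $j$ and fixed elsewhere. The parity shatters the sample and each coordinate class has complexity $O(1/m)$, so $\rho\ge cm$.

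### 4.3 Lipschitz Decompositions and Extensions

Theorem 1 can be refined by writing a rule as a sum of functions $\phi_s$, and rescaling the coordinates separately in each. Suppose that, for nonnegative weights $w_{sj}$ and all $a,a'\in\mathcal C\subseteq\{\pm1\}^m$,

$$|\phi_s(a)-\phi_s(a')|^2\le\sum_jw_{sj}^2(a_j-a_j')^2.\tag{5}$$

For coordinate classes of equal complexity, gaussian comparison and subadditivity give a factor of order $\sum_{s,j}w_{sj}$. This covers convex combinations of boolean functions of a few coordinates. No such decomposition approaches Theorem 2(b).

**Theorem 10** *For the code of Theorem 2, if $g_l=\sum_s\phi_s$ on $\mathcal C$ is a finite decomposition satisfying (5), then $\sum_{s,j}w_{sj}\ge\sqrt k$.*

**Proof** Let $a^\pm$ be uniform on the codewords with $g_l=\pm1$. Fix $s$, and put $w=\sum_jw_{sj}$. By Theorem 2(a), we can couple $a^+$ and $a^-$ to agree on the $k$ coordinates with the largest weights. The remaining weights are at most $w/k$, so their squares sum to at most $w^2/k$. Thus

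$$\mathbf E\phi_s(a^+)-\mathbf E\phi_s(a^-)\le2w/\sqrt k.$$

The left sides sum to $2$. ■

Finally, one might hope to remove the decodability assumption by letting the rule decay to zero away from the code, in the way that Bartlett and Mendelson extend a boolean function from the cube. This brings back the factor $\sqrt m$.

**Theorem 11** *For the code constructed above, let $\phi:\{\pm1\}^m\to\mathbb R$ agree with $g_1$ on $\mathcal C$ and vanish on words at distance at least $m/16$ from $\mathcal C$. Then there are a class $F$ of $\{\pm1\}^m$-valued functions and a sample with*

$$\hat G_n(\phi\circ F)\ge c\sqrt m\,\max_j\hat G_n(F_j).$$

**Proof** For $l=2,\dots,k$, Riemann–Roch gives a function $v_l$ with a simple pole at $Q_l$, a pole of order at most $3k$ at $P_\infty$, and no other poles. Use $2,\dots,k$ as the sample. Let $F$ consist of the functions $f_s(l)=\operatorname{ev}(sv_l)$, where $s\in L_{3k}$ and $s(Q_1)=0$. As before, $|F_j|\le q$, so $\hat G_n(F_j)\le C/\sqrt k$.

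If $s(Q_l)=0$, then $sv_l$ belongs to $L_{6k}$ and vanishes at $Q_1$, so $\phi(f_s(l))=1$. Otherwise, for every $p\in L_{6k}$, the function $sv_l-p$ is nonzero and has at most $6k+1$ zeros. Then $f_s(l)$ is at distance at least $90k-1\ge m/16$ from $\mathcal C$, so $\phi(f_s(l))=0$.

The values $s(Q_l)$ are arbitrary. Hence $\phi\circ F$ contains every $\{0,1\}$-valued pattern and has gaussian complexity at least $c$. ■

We do not know whether some other extension of $g_1$ to the whole cube retains a bounded factor.

## Appendix A. Proof of Lemma 7

For a finite $S\subseteq\mathbb R^n$, let $w_G(S)=\mathbf E\max_{s\in S}\langle\xi,s\rangle$, and define $w_R(S)$ using random signs. We view binary words as sign vectors. If $S$ is the restriction of a binary class $F$ to a sample, then

$$\max\{w_G(S),c\sqrt n\}\le\frac n2\hat G_n(F)\le2w_G(S)+\sqrt n,$$

and similarly for $\hat R_n$. It therefore suffices to prove $w(gT)\le CL\operatorname{avg}_jw(T_j)$, where $(w,\Gamma)$ is $(w_G,\Gamma_G)$ or $(w_R,\Gamma_R)$.

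Let $N_2$ denote euclidean covering numbers, and put $\mathcal D(S)=\int_0^\infty\sqrt{\ln N_2(S,\epsilon)}\,d\epsilon$. We use three published results, the first two of which can be found in Talagrand (2021).

1. (Dudley.) $w_G(S)\le C\mathcal D(S)$.
2. (Fernique.) If a group of isometries acts transitively on $S$, then $\mathcal D(S)\le Cw_G(S)$.
3. (Bednorz and Latała, 2014.) There is a map $\pi:S\to\mathbb R^n$ with $\max_s\|s-\pi s\|_1+w_G(\pi S)\le Cw_R(S)$.

We also need the following elementary equivalence. For a bounded, nonincreasing $\psi\ge0$ that is eventually zero,

$$2\int_0^\infty\psi\le\sum_{\ell\in\mathbb Z}\inf_{\epsilon>0}\big(2^{-\ell}\psi(\epsilon)^2+2^\ell\epsilon^2\big)\le8\int_0^\infty\psi.\tag{6}$$

Indeed, let $\epsilon_\ell=\inf\{\epsilon>0:\psi(\epsilon)\le2^\ell\epsilon\}$. The $\ell$th infimum lies between $2^\ell\epsilon_\ell^2$ and twice this number. Moreover,

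$$\sum_\ell2^\ell\epsilon_\ell^2=\int_0^\infty2\epsilon\sum_{\ell:\,2^\ell<\psi(\epsilon)/\epsilon}2^\ell\,d\epsilon,$$

and the inner sum lies between $\psi(\epsilon)/\epsilon$ and $2\psi(\epsilon)/\epsilon$.

*An upper bound for arbitrary sets.* We claim that every set $S$ of sign vectors satisfies

$$w(S)\le C\Gamma(S).\tag{7}$$

The gaussian case follows from Dudley's bound and (6), since squared euclidean distance is four times Hamming distance.

For the Rademacher case, let $S'$ be an optimal net at level $0$, with radius $D$. Every center is within distance $D$ of $S$. Hence $K_\ell(S')\le K_\ell(S)+4^\ell D$ for $\ell\le0$, and $K_\ell(S')\le\ln|S'|\le K_0(S)$ for $\ell>0$. Since $w_R\le Cw_G$,

$$w_R(S)\le2D+Cw_G(S')\le2D+C\Gamma_G(S')\le C\Gamma_R(S).$$

*A converse for orbits.* Let $O\subseteq S^M$ be an orbit under permutations of the $M$ blocks. We claim that

$$\Gamma(O)\le CMw(S).\tag{8}$$

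In the gaussian case, this follows from Fernique's bound, (6) and $w_G(O)\le Mw_G(S)$.

In the Rademacher case, apply the map $\pi$ to each block. The image $\pi O$ is again an orbit, so $\mathcal D(\pi O)\le CMw_R(S)$. Suppose that $s\in O$ and $\|\pi s-x\|_2\le\epsilon$. Wherever $s$ differs from the sign of $x$, either $s-\pi s$ or $\pi s-x$ has magnitude at least $1/2$. There are at most $CMw_R(S)+4\epsilon^2$ such coordinates. Thus

$$K_\ell(O)\le\inf_{\epsilon>0}\big(\ln N_2(\pi O,\epsilon)+4^{\ell+1}\epsilon^2\big)+C4^\ell Mw_R(S).$$

Multiplying by $2^{-\ell}$, summing over $\ell\le0$ and using (6) proves (8).

*Lifting.* The set $T^M$ is a union of at most $(M+1)^{|T|}$ orbits $O$, and each $O_j$ is an orbit in $T_j^M$. By (7), the hypothesis of the lemma and (8),

$$w(gO)\le CL\operatorname{avg}_j\Gamma(O_j)\le CLM\operatorname{avg}_jw(T_j).$$

The maximum over $gO$ is subgaussian about its mean with variance proxy $CnM$, by gaussian concentration or bounded differences. Taking the maximum over the orbits gives

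$$Mw(gT)=w((gT)^M)\le CLM\operatorname{avg}_jw(T_j)+C\sqrt{nM|T|\ln(M+1)}.$$

Divide by $M$ and let $M\to\infty$. ■
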